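# On the efficiency of social learning with many states

Claude

*Autonomous unpublished manuscript*

**Abstract**

With two states, Rosenberg and Vieille showed that an integral test decides whether sequential Bayesian agents make finitely many mistakes in expectation, and that the answer is the same whether agents see all earlier guesses or only the last one. We examine how far this extends to finitely many states. Call a guess a *compromise* if it is optimal at some belief under which it is surely wrong. If there is no compromise and likelihood ratios have regular tails, both conclusions hold, with one test for each pair of states. Neither assumption can be dropped. In every three-state problem with a compromise, and in almost every larger one with a compromise, there are signals with power-law tails such that errors vanish faster than a prescribed power when only the last guess is seen, and more slowly than a prescribed rate when all guesses are seen. With irregular tails, the equivalence already fails when agents pick the most likely of three states.

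---

How much of the past does a society need to remember in order to learn well? In the model of Banerjee (1992) and Bikhchandani, Hirshleifer and Welch (1992), agents guess an unknown state in turn, using a private signal and what they see of earlier guesses. When there are two states and signals can be arbitrarily precise, the probability of a mistake goes to zero. This is so if the whole history is public (Smith and Sørensen, 2000), and also if each agent sees only his predecessor (Acemoglu, Dahleh, Lobel and Ozdaglar, 2011).

Rosenberg and Vieille (2019) established a finer equivalence. They call learning *efficient* when the expected number of wrong guesses is finite. With two states, they show that the two setups are efficient for the same signal distributions, which are identified by the convergence of an integral $\int_0 dp/F(p)$.

With more states, the long-run theory still does not distinguish the two setups. Kartik, Lee, Liu and Rappoport (2024) characterize when agents eventually learn from every prior, and their condition is common to all networks with expanding observations. They leave the speed of learning open. One might expect the equivalence of Rosenberg and Vieille to carry over as well.

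We show that this depends on the payoffs. Under quadratic loss on $\{-1,0,1\}$, an agent who has ruled out state $0$ may still guess $0$, because he is torn between the other two states. We call such a guess a compromise. We obtain three results.

First, if there is no compromise and the tails of likelihood ratios are regular, the theory extends. In either setup, learning is efficient if and only if every ordered pair of states passes the integral test.

Second, a compromise can make memory arbitrarily harmful. Fix any three-state problem with a compromise, or almost any larger problem with one, and any prior. We construct signals with regular tails that pass every pairwise test, and for which agents eventually learn in both setups. If agents see only the last guess, the expected number of mistakes is finite. If they see everything, the expected number of mistakes among the first $n$ agents can be made to exceed $n/\ln\ln n$, or any other prescribed $o(n)$, for large $n$. For three states, and generically for more, the equivalence thus holds for all regular signals exactly when there is no compromise.

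Third, regularity is needed, although it plays no role with two states. We give an example with three equally likely states, in which agents simply guess the most likely one, and learning is efficient when only the last guess is seen but not when all guesses are public.

The earlier work on efficiency that we know of deals with two states. Hann-Caruthers, Martynov and Tamuz (2018) study the speed of learning from a public history. Arieli, Babichenko, Müller, Pourbabaee and Tamuz (2025) show that misspecified agents may learn efficiently when Bayesian agents do not. Brandl, Huang and Jain (2026) show that, for symmetric signals with power-law tails, no way of withholding past guesses can restore efficiency. Our second result shows that with three states and power-law tails, hiding all guesses but the last may do so. That less observation can help is known for bounded signals (Sgroi, 2002; Acemoglu et al., 2011), where it comes from letting some agents act independently. Here every agent sees his predecessor.

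With many states, Arieli and Mueller-Frank (2021), Kartik et al. (2024) and Chen (2026) study whether learning occurs at all. We take from the first two papers the insight that separating states pairwise is enough for learning when agents try to match the state, but not for general payoffs. The sufficiency part of our first result is a quantitative form of the improvement principle of Banerjee and Fudenberg (2004) and Acemoglu et al. (2011).

Section 1 presents the model. Section 2 states the main results and explains them. Section 3 gives an example in which the ranking of the setups is reversed. The remaining proofs are in the appendices.

## 1 The Model

### 1.1 Framework

The state $\theta$ is drawn from a set $\Theta$ with $K\ge2$ elements, according to a prior $\pi$ with full support. Agents $n=1,2,\dots$ choose guesses $a_n\in\Theta$ in turn. Each minimizes the expectation of a loss $\ell(a_n,\theta)$, which is zero if $a_n=\theta$ and positive otherwise. Ties are broken according to a fixed order. The *matching problem* is the case where every mistake costs $1$.

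Private signals are i.i.d. given $\theta$, with density $f_\theta$ with respect to a reference measure, which may have atoms. Except in Section 3.1, all densities are positive, so that no signal excludes a state. We write $\mathbf P_\theta$ for probabilities given $\theta$.

In the *public setup*, agent $n+1$ observes $a_1,\dots,a_n$. In the *last-guess setup*, he observes only $a_n$. In both, he knows his rank.

Beliefs are *totally unbounded* if, for each state, a single signal can bring the posterior arbitrarily close to certainty on that state. The probability of a mistake then tends to zero in the public setup (Arieli and Mueller-Frank, 2021) and in the last-guess setup (Kartik et al., 2024).

### 1.2 Efficiency, tails and compromises

Let $e_n:=\mathbf P(a_n\ne\theta)$, written $e_n^{\rm all}$ or $e_n^{\rm last}$ according to the setup. Learning is *efficient* if $\sum_n e_n<+\infty$, that is, if the expected number of wrong guesses is finite in every state.

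For $i\neq j$ and $p>0$, set
$$F_{ij}(p):=\mathbf P_j\big(f_i(s)\le p\,f_j(s)\big).$$
For small $p$, this is the chance in state $j$ of strong evidence for $j$ against $i$. The *pairwise test* is the condition
$$\int_0^1\frac{dp}{F_{ij}(p)}<+\infty\quad\text{for all } i\ne j. \tag{T}$$

A signal distribution is *regular* if, for some constant $C$, each $F_{ij}$ is either

- *thin*: $F_{ij}(p)\le Cp$ for $0<p\le1$, or
- *thick*: $F_{ij}(q)/q\le C\,F_{ij}(p)/p$ for $0<p\le q\le1$.

This holds whenever each $F_{ij}(p)/p$ is monotone near zero up to constant factors. It covers power-law tails and Gaussian shifts.

A guess $i$ is a *compromise* if it is optimal at some belief $\mu$ with $\mu_i=0$. The matching problem has no compromise, and neither does any problem with two states.

## 2 Main results

### 2.1 The two-state benchmark

**Proposition 1 (Rosenberg and Vieille).** *Let $K=2$. In either setup, learning is efficient if and only if (T) holds.*

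This is an ex ante version of their results, which are stated for continuous beliefs under some side conditions. Appendix B checks that it holds under our assumptions. The failures below are therefore not caused by atoms or asymmetry alone.

### 2.2 Problems without a compromise

**Theorem 1.** *Assume that there is no compromise.*

1. *If (T) holds, learning is efficient in both setups.*
2. *If the signal distribution is regular and (T) fails, learning is inefficient in both setups.*

### 2.3 Problems with a compromise

**Theorem 2.** *Assume that some guess $i$ is optimal at a belief $\mu$ whose support is exactly $\Theta\setminus\{i\}$. Fix a prior $\pi$, a number $M>0$ and a positive sequence $\rho_n\to0$. There are $\alpha\in(0,1)$ and a signal distribution with positive densities and totally unbounded beliefs such that:*

1. *each $F_{ij}(p)/p^\alpha$ is bounded away from $0$ and $+\infty$ on $(0,1]$, so that the distribution is regular and satisfies (T);*
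2. *$e_n^{\rm last}=O(n^{-M})$;*
3. *$e_n^{\rm all}\ge\rho_n$ for all large $n$.*

*If $i$ is the only optimal guess at $\mu$, a single distribution works for all priors in a neighborhood of $\pi$.*

Since $e_n^{\rm all}\to0$ under totally unbounded beliefs, the third conclusion is as strong as a lower bound can be.

**Corollary 1.** *Fix a prior. Assume that $K=3$, or that $\ell$ lies outside a certain Lebesgue-null set of loss matrices. The two setups are efficient for the same regular signal distributions if and only if there is no compromise.*

**Proof.** One direction is Theorem 1. For the other, we apply Theorem 2 with $M=2$ and $\rho_n=1/n$, and need only check its assumption. A belief that witnesses a compromise charges at least two states, which settles the case $K=3$. In general, set
$$V_i:=\max_{\mu:\,\mu_i=0}\ \min_{b\ne i}\ \sum_\theta\mu_\theta\big(\ell(b,\theta)-\ell(i,\theta)\big).$$
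Guess $i$ is a compromise if and only if $V_i\ge0$. If $V_i>0$, a maximizer can be perturbed to have support $\Theta\setminus\{i\}$. Adding $t$ to all losses $\ell(i,\theta)$ with $\theta\neq i$ lowers $V_i$ by $t$, so $\{V_i=0\}$ is null by Fubini's theorem. ∎

### 2.4 Irregular tails

**Theorem 3.** *Consider the matching problem with three equally likely states. There is a signal distribution, with positive densities and totally unbounded beliefs, for which learning is efficient in the last-guess setup and inefficient in the public setup.*

By Theorem 1, this distribution fails (T) and is not regular.

### 2.5 Heuristics

Without a compromise, strong enough evidence against the current guess always changes it. Each agent then improves on his predecessor by an amount controlled by the pairwise tails, and this gives the first part of Theorem 1.

The converse is less direct than with two states. In state $j$, a wrong herd on $i$ can be broken by agents who suspect a third state. We bound this effect by counting how often the herd is broken in state $i$. With regular tails, that count is controlled by the decrease in the expected loss.

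For Theorem 2, think of a herd on the compromise $0$. The main evidence against $0$ consists of *alarms*, which make state $0$ very unlikely but say little about which other state holds. If the remaining doubts are suitably balanced among the other states, an agent who receives an alarm still guesses $0$. A public history can preserve this balance forever. The herd then waits for signals that single out one state, and these can be made as rare as we wish.

An agent who sees only the last guess cannot tell an old herd from a recent switch to $0$. Pooling these histories tilts his doubts toward one state, so he acts on alarms. The main work is to design signals under which the tilt persists.

In Theorem 3, the pair $(0,1)$ fails the test. In the last-guess setup, doubts about state $2$ make agents abandon guess $0$ on signals that are much more frequent in state $1$, so that mistakes in state $1$ get corrected as a by-product. In the public setup, some histories nearly rule out state $2$, and this help is lost for good.

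### 2.6 Applications

Let $\Theta$ consist of at least three real numbers, and let $\ell(a,\theta)=|a-\theta|^q$ with $q>0$. If $q<1$, the expected loss is strictly concave in $a$ between consecutive support points of the belief, and increases beyond the extreme ones. There is then no compromise. If $q\ge1$, the expected loss is convex, and for any interior state $i$ some belief with support $\Theta\setminus\{i\}$ makes its derivative vanish at $i$. Hence the two setups are efficient for the same regular signal distributions if and only if $q<1$. Absolute and quadratic losses are both on the wrong side.

Consider next the matching problem with a uniform prior. If the private belief has a symmetric Dirichlet distribution with parameter $\beta$, then $F_{ij}(p)$ is of order $p^\beta$, and learning is efficient in either setup exactly when $\beta<1$. Gaussian signals with a common covariance have thin tails, and are inefficient in both.

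## 3 Further results

### 3.1 The opposite ranking

Memory can also be arbitrarily valuable. Our example uses signals that exclude one of the three states, though none reveals the state.

**Proposition 2.** *Let $\Theta=\{-1,0,1\}$, with a uniform prior, quadratic loss, and ties broken in favor of $0$. Allow densities to vanish. For every positive sequence $\rho_n\to0$, there is a signal distribution such that $e_n^{\rm all}=O((4/5)^n)$, while $e_n^{\rm last}\to0$ and $e_n^{\rm last}\ge\rho_n$ for all large $n$.*

### 3.2 Remaining questions

We have not proved a version of Proposition 2 with positive densities. For $K\ge4$, Corollary 1 leaves out the nongeneric problems in which every belief witnessing a compromise vanishes on at least two states. Finally, Theorem 1 concerns efficiency in all states at once, and gives no criterion for a single state.

## A Preliminaries

We rescale losses so that $1\le\ell(a,\theta)\le B$ for $a\ne\theta$. Then $L_n:=\mathbf E[\ell(a_n,\theta)]$ satisfies $e_n\le L_n\le Be_n$. The letters $c,C$ denote positive constants that may change from line to line.

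The *weights* of an observation $o$ of past guesses are $w_\theta=\mathbf P(\theta,o)$. In the last-guess setup, $m_n^a$ denotes the weight vector of the observation $a_n=a$. For $w\in\mathbf R_+^\Theta$, write
$$|w|=\sum_\theta w_\theta,\qquad w_{-a}=|w|-w_a,\qquad \ell(a,w)=\sum_\theta\ell(a,\theta)w_\theta .$$
An agent with signal $s$ minimizes $\ell(\cdot,wf(s))$, where the product is taken coordinatewise. For $b\ne a$,
$$\ell(b,w)-\ell(a,w)\ge w_a-Bw_{-a}. \tag{1}$$
Given an observation whose last guess is $a$, a signal is *active* if it leads to a guess other than $a$. By (1), active signals satisfy
$$w_af_a\le B\sum_{\theta\ne a}w_\theta f_\theta. \tag{2}$$

The gain over repeating $a$ is
$$\Gamma_a(w):=\int\Big(\ell(a,wf(s))-\min_b\ell(b,wf(s))\Big)ds .$$
It is nonnegative, continuous and subadditive in $w$. In both setups,
$$L_n-L_{n+1}=\sum_o\Gamma_{a(o)}(w^o), \tag{3}$$
where $o$ ranges over the observations of agent $n+1$, with last guess $a(o)$ and weights $w^o$.

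**Lemma 1.** *Assume that learning is efficient in one of the setups, and fix $i$. For each large $n$ there is an observation of agent $n+1$, with last guess $i$, weights $w^n$ and active set $D_n$, such that for all $k\ne i$,*
$$w_i^n\ge c,\qquad 0<w_k^n\le L_n,\qquad w_k^{n+1}\ge w_k^n\big(1-\mathbf P_k(D_n)\big).$$

**Proof.** In the last-guess setup, take $w^n=m_n^i$, for which $w_i^n\to\pi_i$. In the public setup, guesses are eventually equal to $i$, $\mathbf P_i$-almost surely. Some finite history is therefore followed by $i$ forever with positive $\mathbf P_i$-probability, and we take its continuations by $i$. In both cases $w^n_k>0$ because densities are positive. ∎

**Lemma 2.** *Let $y_n>0$ and $y_n\to0$.*

*(a) Assume that $y_{n+1}\ge y_n(1-G(y_n))$ for large $n$, where $G\geq 0$ is nondecreasing and $G(0+)=0$. For all small $p>0$, one has $y_n\ge p/4$ whenever $nG(p)\le1/2$.*

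*(b) Given $C$ and a positive sequence $\rho_n\to0$, there is a continuous $G$, strictly increasing on $[0,1]$ and constant afterwards, with $0\le G(z)\le z/200$ and the following property. For any such sequence $(y_n)$, if $y_{n+1}\ge y_n(1-CG(Cy_n))$ for large $n$, then $y_n\ge\rho_n$ for large $n$.*

**Proof.** (a) Choose $n_0$ from which the recursion holds and $G(y_n)\le1/2$, and let $p<\min_{n\le n_0}y_n$. If $y_n\le p$, let $t\ge n_0$ be the last earlier index with $y_t>p$. Then $y_{t+1}\ge p/2$, and $y_n\ge\frac p2(1-G(p))^n\ge p/4$.

(b) Let $g(z)$ be the minimum of $1/200$ and of the finitely many numbers $1/(2Cn)$ for which $4C\rho_n\ge z$. It is positive and nondecreasing on $(0,+\infty)$. Put $G(z)=\int_0^{\min(z,1)}g$. Then $nCG(4C\rho_n)\le1/2$, and we apply (a) with $p=4\rho_n$. ∎

## B No compromise: Proofs of Theorem 1 and Proposition 1

By compactness, there is $\gamma\in(0,1]$ such that each guess $i$ loses at least $\gamma$ more than the best guess at every belief vanishing on $i$. Hence
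$$\ell(i,w)-\min_b\ell(b,w)\ge\gamma w_{-i}-Bw_i$$
for all $w$. When $w_i\le1$, it follows that for $j\ne i$,
$$\Gamma_i(w)\ge\int(\gamma w_jf_j-Bf_i)_+\,ds\ge\frac\gamma2\,w_j\,F_{ij}\Big(\frac{\gamma w_j}{2B}\Big). \tag{4}$$

**Sufficiency.** Let $F_*=\min_{i\ne j}F_{ij}$. Under (T), $1/F_*$ is integrable at zero. For each $n$, some pair $i\neq j$ has $\mathbf P(a_n=i,\theta=j)\ge L_n/(BK^2)$. By (3), subadditivity and (4), we get $L_n-L_{n+1}\ge cL_nF_*(cL_n)$. Therefore
$$c\sum_nL_n\le\sum_n\frac{L_n-L_{n+1}}{F_*(cL_n)}\le\int_0^{L_1}\frac{dp}{F_*(cp)}<+\infty .$$

**Necessity.** Assume regularity and $\sum L_n<+\infty$. Fix $i\ne j$, write $F=F_{ij}$, and take $w^n,D_n$ from Lemma 1. Note that $F(0+)=0$.

By (2), each signal in $D_n$ satisfies $f_i\le Cw_k^nf_k$ for some $k\ne i$. Thus
$$\mathbf P_i(D_n)\le\sum_{k\ne i}Cw_k^n\,F_{ik}(Cw_k^n).$$
Let $n$ be large. If $F_{ik}$ is thin, the $k$-th term is at most $CL_n^2$. If it is thick, the term is at most $C\,\Gamma_i(w^n)$ by (4). By (3), there is thus $\lambda>0$ such that
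$$\mathbf P_i(D_n)\le\frac\lambda4\big(L_n-L_{n+1}+L_n^2\big).$$
For any set $D$ of signals and any $p>0$, one has $\mathbf P_j(D)\le F(p)+\mathbf P_i(D)/p$. With $p=\lambda L_n$, this gives
$$\mathbf P_j(D_n)\le F(\lambda L_n)+\frac{L_n-L_{n+1}}{4L_n}+\frac{L_n}4 .$$
From some $n_1$ on, the right-hand side is at most $1/2$ and $\lambda L_n\le1$. Set $R_n=\sum_{n_1\le t<n}F(\lambda L_t)$. We use Lemma 1, the bound $-\ln(1-x)\le2x$ on $[0,\frac12]$, and $(L_t-L_{t+1})/L_t\le\ln(L_t/L_{t+1})$, to obtain
$$\ln\frac1{L_n}\le\ln\frac1{w_j^n}\le C+2R_n+\frac12\ln\frac1{L_n}.$$
Hence $\lambda L_n\ge p(R_n)$, where $p(R):=c\,e^{-4R}$. In particular $R_n\to+\infty$. Since $\sum L_n<+\infty$, the function $F$ cannot be thin, so it is thick. For $R\in[R_n,R_{n+1}]$ we then have
$$\frac{p(R)}{F(p(R))}\le C\frac{\lambda L_n}{F(\lambda L_n)} .$$
This interval has length $F(\lambda L_n)$. Integrating and summing over $n$,
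$$\frac14\int_0^{p(0)}\frac{dp}{F(p)}=\int_0^{+\infty}\frac{p(R)}{F(p(R))}\,dR\le C\lambda\sum_nL_n<+\infty .$$
This proves Theorem 1. ∎

**Two states.** Only necessity remains to be checked. By (2), $\mathbf P_j(D_n)\le F(Cw_j^n)$. By Lemma 2(a), for small $p$ at least $1/(2F(Cp))-1$ terms of the sequence $(w_j^n)$ are at least $p/4$. Integrating over $p$ and using $\sum_nw_j^n<+\infty$ gives (T). ∎

## C Compromises: Proof of Theorem 2

### C.1 The signals

Label the states $0,\dots,K-1$, with $i=0$. Necessarily $K\ge3$. Set $\pi_*=\frac12\min_\theta\pi_\theta$ and
$$c_1=1,\qquad c_2=8B/\pi_*,\qquad c_k=4\ \ (k\ge3),\qquad\delta=\frac1{2Bc_2}.$$
For $k\ne0$, set $\nu_k=\pi_*\mu_k/c_k$ and $d_k=\nu_k/\pi_k\in(0,1]$.

For a vector $w$ with $w_0=0$, define
$$\kappa(w)=\max_{b\ne0}\frac{\ell(0,w)-\ell(b,w)}{\ell(b,0)} .$$
Once a weight $t$ is added on state $0$, guess $0$ is uniquely optimal if $t>\kappa(w)$, and is not optimal if $t<\kappa(w)$. The map $\kappa$ is Lipschitz and positively homogeneous, and is at least $1/B$ at each unit vector. For $k\ne0$, let $\varphi^{k,z}$ have coordinate $1$ at $k$ and $z$ at the other nonzero states, and put $\kappa_k(z)=\kappa(\nu\varphi^{k,z})$. Then $c\le\kappa_k(z)\le C$ for small $z$.

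In this appendix, $c$ and $C$ depend only on $\ell,\pi,\mu$. We take $\eta$ small, and then $\alpha\le\min(\eta^3,1/M)$ small given $\eta$. Let $H(t)=\min\{1,(t/\eta)^\alpha\}$. For $t\in(0,1]$ and each of the constants $C$ used below, we may assume that
$$H(t/C)\ge t^\alpha/2,\qquad H(Ct)\le2t^\alpha .$$
Also, $\int_0^tz\,dH\le\alpha tH(t)$ for all $t>0$.

Let $G$ be given by Lemma 2(b), for the constant that appears at the end of Section C.4. The constants in our estimates do not depend on $G$, since they only use $G(z)\le z$.

A signal is either an atom $s_*$, or a label together with a number $z\in(0,\eta]$. The densities are as follows.

| Signal | Reference measure | $f_0$ | $f_\theta$ for $\theta\ne0$ |
|---|---|---|---|
| ordinary, type $0$ | $dH$ | $A_0$ | $d_\theta z$ |
| ordinary, type $k\ne0$ | $dH$ | $\eta$ | $A_k$ if $\theta=k$, otherwise $z$ |
| alarm | $\alpha\,dH$ | $z$ | $c_\theta$ |
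| rare, type $k\ne0$ | $\alpha\,dG$ | $z\kappa_k(z)$ | $1$ if $\theta=k$, otherwise $z$ |
| $s_*$ | unit mass | $\eta^2$ | $\eta^4$ if $\theta=1$, $\eta$ if $\theta=2$, otherwise $\alpha$ |

The numbers $A_\theta\in[1-C\eta,1]$ make each total mass equal to one. Ordinary signals of type $0$ and rare signals make beliefs totally unbounded.

For small $p$, the inequality $f_i\le pf_j$ forces $z=O(p)$, so $F_{ij}(p)=O(p^\alpha)$. The matching lower bound comes from ordinary signals of type $j$ if $i\ne0$, and from alarms if $i=0$. This proves the first conclusion.

In Sections C.2 and C.3, the prior may be any vector with coordinates at least $\pi_*$. For such a prior, (1) shows that the first agent guesses the type of an ordinary or rare signal, and guesses $2$ after an alarm or $s_*$. Thus $L_1\le C\eta$, and $a_1=0$ exactly when the first signal is ordinary of type $0$.

### C.2 One-step estimates

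The first lemma says that corrections of other guesses create few wrong guesses of $0$.

**Lemma 3.** *Consider an observation with last guess $a\ne0$ and weights $w$. Put $y=w_{-a}$ and $\xi=y/|w|$. Then $\Gamma_a(w)\ge y\xi^\alpha/(8K)$, and*
$$\sum_{k\ne0}w_k\,\mathbf P_k(\text{the agent guesses }0)\le\varepsilon\,\Gamma_a(w),\qquad\text{where }\varepsilon=C\eta .$$

**Proof.** Choose $j\ne a$ with $w_j\ge y/K$, and note that $w_0\le y$. Consider an ordinary signal of type $j$ with $z\le\xi/(8KB)$. By (1), guessing $j$ rather than $a$ gains at least
$$A_jw_j-B(\eta y+z|w|)\ge\frac y{4K}.$$
Integrating gives the first bound.

For the second, (2) shows that an active signal satisfies
$$\xi\ge c\,\frac{f_a}{\max_\theta f_\theta}\qquad\text{and}\qquad|wf|\le Cy\max_\theta f_\theta .$$
In particular, active ordinary or rare signals have $z\le C\xi$. We bound the contribution of each kind of signal.

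- If an ordinary signal leads to $0$, the weight of the nonzero states is at most $C(\eta y+z|w|)$. This is clear for type $0$. For type $k\ne0$, it follows from (1), since the agent does not guess $k$. Integrating over $z\le C\xi$ gives at most $C(\eta+\alpha)y\xi^\alpha$.
- Rare signals contribute at most $C\alpha yG(C\xi)\le C\alpha y\xi^\alpha$.
- Alarms and $s_*$ contribute at most $C\eta y$. They are active only if $\xi\ge c\alpha$, in which case $\xi^\alpha\ge1/2$.

The total is at most $C\eta y\xi^\alpha$. ∎

**Lemma 4.** *Consider an observation with last guess $0$ and active set $D$, whose weights satisfy $w_0\ge\pi_*/4$ and $w_{-0}\le\eta^{3/2}$.*

*(a) Ordinary signals and $s_*$ are inactive. Active rare signals have $z\le Cw_{-0}$.*

*(b) Put $u=w_1$ and $v=\sum_{k\ge2}w_k$, and assume $v\le\delta u$. Let $r$ be the probability in state $1$ of an active alarm. Then*
$$r\le2\alpha u^\alpha,\qquad\mathbf P_1(D)\le2r,\qquad\mathbf P_k(D)\ge4r\ \ (k\ge2),$$
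$$\sum_\theta w_\theta\mathbf P_\theta(D)\le Cur,\qquad\Gamma_0(w)\ge\alpha u^{1+\alpha}/8 .$$

**Proof.** Part (a) follows from (2).

On an alarm with $z\le u/(4B)$, guessing $1$ rather than $0$ gains at least $u-B(z+c_2v)\ge u/4$. This gives the bound on $\Gamma_0$, and also $r\ge\alpha u^\alpha/2$. By (2), active alarms have $z\le Cu$, so $r\le2\alpha u^\alpha$.

In state $k\ne0$, active alarms have probability $c_kr$. Active rare signals have probability at most $C\alpha u$, which is at most $r$ since $u\le\eta^{3/2}$. This gives the bounds on $\mathbf P_k(D)$. Finally, (2) gives $w_0\mathbf P_0(D)\le B\sum_{k\ne0}w_k\mathbf P_k(D)\le Cur$. ∎

### C.3 Only the last guess is observed

Set
$$u_n=m_n^0(1),\qquad v_n=\sum_{k\ge2}m_n^0(k),\qquad Q_n=\sum_{a\ne0}\ell(a,m_n^a).$$
By Lemma 3, with $c_*=1/(8B^2K^3)$,
$$\sum_{a\ne0}\Gamma_a(m_n^a)\ge c_*Q_n^{1+\alpha}. \tag{5}$$
By Lemma 3 and (3), $u_n+v_n\le\alpha\eta+\varepsilon L_1\le C\eta^2$. Moreover, $m_n^0(0)\ge\pi_*-L_1$. Hence $m_n^0$ satisfies the standing assumptions of Lemma 4 for every $n$.

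**Claim 1.** *There is $n$ such that*
$$Q_n\le u_n\qquad\text{and}\qquad v_n+\varepsilon L_n\le\delta u_n. \tag{6}$$

**Proof.** Set $u_*=\pi_*\eta^4/4$ and $n_0=2+\lceil1/(c_*u_*^2)\rceil$. These do not depend on $\alpha$.

Fix a state $k\ge2$. With probability at least $1-C\alpha$, the signal is ordinary of type $k$ or, when $k=2$, equal to $s_*$. By (1), such a signal leads the first agent to guess $k$. It also leads an agent who observes $a_n=k$ to guess $k$, provided that $\mathbf P_k(a_n=k)\ge1/2$. By induction, $\mathbf P_k(a_n\ne k)\le Cn\alpha$ for $n\le n_0$. Thus $v_n\le Cn_0\alpha$ for these $n$.

The vector $m_1^1$ has weight at least $\pi_*\eta$ on state $0$, at least $\pi_*/2$ on state $1$, and at most $C\alpha$ elsewhere. Since $\pi_*\eta^3>B(\eta^4+C\alpha)$, an agent who observes $a_1=1$ and receives $s_*$ guesses $0$. Hence $u_2\ge2u_*$. By Lemma 4(a), $u_{n+1}\ge(1-C\alpha)u_n$, so that $u_n\ge u_*$ for $2\le n\le n_0$.

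By (3) and (5), each round with $Q_n>u_*$ lowers the loss by at least $c_*u_*^2$. Since $L_1\le1$, some $n\in[2,n_0]$ has $Q_n\le u_*\le u_n$. For small $\alpha$, this $n$ also satisfies $v_n\le\delta u_n/2$. Then
$$L_n\le Q_n+B(u_n+v_n)\le3Bu_n .$$
We choose $\eta$ so that $3B\varepsilon\le\delta/4$, and (6) follows. ∎

**Claim 2.** *If (6) holds at $n$, it holds at $n+1$.*

**Proof.** As above, $L_n\le3Bu_n$ and $\varepsilon L_n\le\delta u_n/4$. Take $r$ from Lemma 4(b). By Lemmas 3 and 4,
$$u_{n+1}\ge(1-2r)u_n,\qquad v_{n+1}\le(1-4r)v_n+\varepsilon(L_n-L_{n+1}).$$
Therefore
$$v_{n+1}+\varepsilon L_{n+1}\le(1-4r)(v_n+\varepsilon L_n)+4r\varepsilon L_n\le(1-3r)\delta u_n\le\delta u_{n+1}.$$
Next, (5) and Lemma 4 give $Q_{n+1}\le Q_n-c_*Q_n^{1+\alpha}+Cu_nr$. The map $q\mapsto q-c_*q^{1+\alpha}$ increases on $[0,1]$, and $r\le2\alpha u_n^\alpha$. For small $\alpha$, we conclude that
$$Q_{n+1}\le u_n(1-c_*u_n^\alpha+Cr)\le(1-2r)u_n\le u_{n+1}.\qquad∎$$

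For all large $n$, Lemma 4 now gives $L_n-L_{n+1}\ge\frac\alpha8\big(L_n/(3B)\big)^{1+\alpha}$. Thus $L_{n+1}^{-\alpha}-L_n^{-\alpha}$ is bounded away from zero, and $L_n=O(n^{-1/\alpha})$. This proves the second conclusion.

### C.4 All guesses are public

Let $w^n$ be the weights of the history $a_1=\dots=a_n=0$, and let $y_n=w_{-0}^n\le e_n$. The sequence $(y_n)$ is nonincreasing, with $y_1\le\alpha\eta$. By (2), $w_0^n-w_0^{n+1}\le B(y_n-y_{n+1})$, so $w_0^n\ge\pi_*/4$. Lemma 4(a) therefore applies in every round.

For $k\ne0$, put $S_k^n=w_k^n/(w_0^n\nu_k)$. We claim that
$$\max_kS_k^n\le(1+\sigma)\min_kS_k^n\quad\text{for all }n, \tag{7}$$
where $\sigma$ is defined as follows. For the main statement, $\sigma=0$. For the last sentence of the theorem, we fix $\sigma\in(0,1]$, before choosing $\eta$, such that $0$ is optimal at $(S_k\mu_k)_k$ whenever $S$ satisfies (7).

By the choice of $d_k$, the numbers $S_k^1$ are all equal under $\pi$. When $\sigma>0$, (7) holds at $n=1$ under all nearby priors as well.

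Assume (7) at $n$. After an alarm, the weights of the nonzero states are proportional to $(S_k^n\mu_k)_k$, and state $0$ has positive weight. So *all alarms are inactive*.

Let $Z_k$ be the set of $z$ for which the rare signal of type $k$ is active. This signal is active when $z$ is below
$$\frac{\kappa(S^n\nu\varphi^{k,z})}{\kappa(\nu\varphi^{k,z})},$$
and inactive when $z$ is above it. The ratio equals $S_k^n$ if $\sigma=0$, and in general differs from $S_k^n$ by at most $C\eta S_k^n$. Consequently, $S_k^n\ge(1+\sigma/2)S_l^n$ implies $Z_l\subseteq Z_k$, up to a null set.

The active set $D_n$ has probability
$$\mathbf P_k(D_n)=\alpha\int_{Z_k}(1-z)\,dG+\alpha\sum_{l\ne0}\int_{Z_l}z\,dG .$$
If $S_k^n/S_l^n\ge1+\sigma/2$, then $\mathbf P_k(D_n)\ge\mathbf P_l(D_n)$, and this ratio does not increase. Otherwise it is multiplied by at most $(1-K\alpha)^{-1}$, and stays below $1+\sigma$ for small $\alpha$. Only the first case arises when $\sigma=0$. This proves (7).

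Only rare signals are thus ever active along this history. Lemma 4(a) gives
$$y_{n+1}\ge y_n\big(1-CG(Cy_n)\big).$$
Since beliefs are totally unbounded, $y_n\to0$. By Lemma 2(b), $e_n\ge y_n\ge\rho_n$ for large $n$. ∎

## D Irregular tails: Proof of Theorem 3

### D.1 The signals

Let $\Theta=\{0,1,2\}$. Agents guess a state of largest posterior weight, and $L_n=e_n$. Take $p_1$ small and $p_{m+1}=p_m^{5/4}$. In this appendix, $c$ and $C$ are absolute constants.

*Ordinary* signals have a type and a number $z\in(0,1]$. Their densities $(f_0,f_1,f_2)$ are:

- type $0$: $(A_0,z,z)$, with respect to $d(z^{0.01})$;
- type $1$: $(\frac1{10},A_1,z)$, with respect to $d(\sqrt z)$;
- type $2$: $(\frac1{10},z,A_2)$, with respect to $d(\sqrt z)$.

The other signals are the following atoms, where $m\ge1$ and $p=p_m$.

| Atom | $(f_0,f_1,f_2)$ | $f_0/f_1$ | $f_0/f_2$ |
|---|---|---|---|
| $X_0$ | $(p_1,p_1,1)/10$ | $1$ | $p_1$ |
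| $Y_0$ | $(p_1,1,p_1)/10$ | $p_1$ | $1$ |
| $X_m$ | $(p^{2.24},\,p^{1.21},\,p^{0.99})$ | $p^{1.03}$ | $p_{m+1}$ |
| $Y_m$ | $(p^{1.99}/10,\,p^{0.97},\,p^{0.99})$ | $p^{1.02}/10$ | $p/10$ |

The atoms have total probability at most $0.11$ in each state, and the normalizing numbers $A_\theta$ lie in $[\frac12,1]$. Signals of type $0$ and the atoms $Y_m,X_m$ make beliefs totally unbounded.

The last two columns are thresholds. After guess $0$ with weights $(w_0,u,v)$, an atom is active if $u/w_0>f_0/f_1$ or $v/w_0>f_0/f_2$. It is inactive if both inequalities are reversed.

**Lemma 5.** *Consider positive weights $(x,W,x')$ with $x,x'\le W/30$, and put $t=A_0x/W$. The signals that lead to guess $0$ carry the weights*
$$A_0x\,t^{0.01}\Big(1,\frac1{101},\frac{x'}{101W}\Big)+R,$$
*where each coordinate of $R$ lies in $[0,x\sqrt t/10]$.*

**Proof.** Signals of type $1$ do not lead to $0$. Neither do atoms, for which $f_0\le f_1$. Type $0$ leads to $0$ when $z<t$ and not when $z>t$, which gives the first term. Type $2$ leads to $0$ only if $z\le t$, and state $0$ then has the largest weight. This gives $R$. ∎

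### D.2 The public setup is inefficient

Assume that it is efficient. Apply Lemma 1 with $i=1$, and append the guess $0$ to the resulting histories. By Lemma 5, the weights obtained converge, after rescaling, to $(1,\frac1{101},0)$. Some history ending in $0$ therefore has rescaled weights $(1,u,v)$ with $\frac1{200}\le u\le\frac1{100}$ and $v\le p_2/2$.

Continue this history with guesses $0$. Let $u_n,v_n$ be the weights of states $1,2$, on the same scale. They are nonincreasing, and $\sum u_n<+\infty$ by efficiency. By (2), the weight of state $0$ stays in $[0.98,1]$. Ordinary signals are then inactive, so $u_{n+1}\ge0.89u_n$.

Let $\tau_m$ be the first round with $u_n\le p_m^{1.02}/20$. Then $u_{\tau_m}\ge p_m^{1.02}/25$. We show by induction that $v_{\tau_m}\le p_{m+1}/2$, which holds for $m=1$.

Assume it for $m$, and write $p=p_m$. From $\tau_m$ on, only $X_m$ and atoms of index above $m$ can be active. Their total probability in state $1$ is at most $2p^{1.21}$. During the next $\lceil p^{-1.2}\rceil$ rounds, we thus have
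$$u_n\ge p^{1.02}/30>p^{1.03}.$$
These rounds precede $\tau_{m+1}$, and $X_m$ is active in each of them. Hence $v_{\tau_{m+1}}\le\exp(-p^{-0.21})\le p_{m+2}/2$, which completes the induction.

The same rounds contribute at least $p_m^{-0.18}/30$ to $\sum u_n$. Letting $m\to+\infty$ gives a contradiction.

### D.3 The last-guess setup is efficient

Set
$$u_n=m_n^0(1),\quad v_n=m_n^0(2),\quad x_n=m_n^1(0),\quad y_n=m_n^2(0),\quad Q_n=L_n-u_n-v_n .$$
Let $a\ne0$ and $j\ne a$. After guess $a$, an ordinary signal of type $j$ with $z\le m_n^a(j)/4$ yields a gain of at least $m_n^a(j)/4$. Therefore
$$\Gamma_1(m_n^1)+\Gamma_2(m_n^2)\ge c\max\big(Q_n^{3/2},\,y_n^{1.01}\big). \tag{8}$$

We construct rounds $t_1<t_2<\cdots$ such that
$$L_{t_m}\le4p_m,\qquad v_{t_m}\ge p_m/4,\qquad t_{m+1}-t_m\le2p_m^{-0.995}. \tag{9}$$
This is enough, since then $\sum_{n\ge t_1}L_n\le8\sum_mp_m^{0.005}<+\infty$.

**The start.** The atoms $X_0,Y_0$ give $\Gamma_0(m_n^0)\ge(\max(u_n,v_n)-p_1)/10$. Together with (8), this yields $L_n-L_{n+1}\ge cL_n^{3/2}$ as long as $L_n>4p_1$. Hence $L_n\le\max(4p_1,C/n^2)$.

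There is thus $n_0$, independent of $p_1$, from which $L_n\le0.01$. From then on, each $m_n^a(a)$ lies in $[0.32,\frac13]$, ordinary signals are inactive after guess $0$, and $v_{n+1}\ge0.89v_n$. We will use the following consequence three times.

(F) *Consider $T$ consecutive rounds starting at $t\ge n_0$. Assume that $v_{n+1}\ge(1-b)v_n$ whenever $v_n<0.32q$. Then $v_n\ge(1-Tb)\min(v_t,0.28q)$ for $t\le n\le t+T$.*

State $0$ has a largest weight under the prior and under each $m_n^0$. At these weights, signals of type $0$ with $z<1/2$ lead to $0$. This gives $v_{n_0}\ge c$.

Let $t_1\le Cp_1^{-1/2}$ be the first $n\ge n_0$ with $L_n\le4p_1$. When $v_n<0.32p_1$, the atom $X_0$ is inactive after guess $0$. So (F) applies with $q=p_1$ and $b=3p_1^{0.99}$, and $v_{t_1}\ge p_1/4$.

**A potential.** Write $[\theta:a\to b]$ for the probability that the state is $\theta$, $a_n=a$ and $a_{n+1}=b$. Let $n\ge n_0$. Optimality gives $[0:0\to1]\le[1:0\to1]$. Lemma 5 gives
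$$[1:1\to0]\le\tfrac14[0:1\to0],\qquad[0:1\to0]\ge cx_n^{1.01}.$$
Set $\Phi_n=u_n+x_n/2$, and let $D_n$ be the active set after guess $0$. Adding up the flows, we get
$$\Phi_{n+1}\le\Phi_n-\tfrac12u_n\mathbf P_1(D_n)-cx_n^{1.01}+I_n, \tag{10}$$
where $I_n=[1:2\to0]+[0:2\to1]$.

We claim that $I_n\le Cy_n\sqrt{L_n}$. After guess $2$, type $2$ is inactive, and the other signals contribute as follows.

- Type $1$ is active only if $z\le CL_n$. Its contribution is at most the weight it moves in state $0$, which is at most $Cy_n\sqrt{L_n}$.
- Type $0$ is active only if $z\le Cy_n$, and never leads to $1$. It contributes at most $CL_ny_n$.
- An atom has $f_0\le f_2$. It never leads to $0$, and leads to $1$ only if $f_2\le CL_nf_1$. Atoms contribute at most $CL_ny_n$ in total.

**The induction step.** Assume that $t_m$ is given, and write $p=p_m$. We let $t_{m+1}$ come after a first phase of $\lceil p^{-0.98}\rceil$ rounds and a second phase of $\lceil p^{-0.995}\rceil$ rounds.

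Over both phases, $L_n\le4p$, and $\sum y_n^{1.01}\le Cp$ by (3) and (8). Since $y\le p^2+p^{-0.02}y^{1.01}$ for all $y\ge0$, we obtain
$$\sum y_n\le Cp^{0.98},\qquad\sum I_n\le Cp^{1.48}. \tag{11}$$

*First phase.* Assume $v_n<0.32p$. Since $u_n\le4p$, no atom of index below $m$ is active after guess $0$, except possibly $Y_0$ when $m=1$. So (F) applies with $q=p$ and $b=3p^{0.99}$, and $v_n\ge p/5$ throughout the phase.

It follows that $Y_m$ is active, however small $u_n$ becomes, and $\mathbf P_1(D_n)\ge p^{0.97}$. Also, $cx^{1.01}\ge p^{0.97}(x-p^2)$ for all $x\ge0$. By (10),
$$\Phi_{n+1}\le\big(1-\tfrac12p^{0.97}\big)\Phi_n+p^{2.97}+I_n .$$
By (11), the phase ends with $\Phi_n\le Cp^{1.48}$.

*Second phase.* By (10) and (11), $u_n\le Cp^{1.48}\le p_{m+1}$ throughout this phase. The atom $X_m$ gives $\Gamma_0(m_n^0)\ge p^{0.99}(v_n-p_{m+1})$. Moreover, $cQ_n^{3/2}\ge p^{0.99}(Q_n-p_{m+1})$. By (3) and (8),
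$$L_n-L_{n+1}\ge p^{0.99}(L_n-3p_{m+1}).$$
Hence $L_{t_{m+1}}\le3p_{m+1}+4p\exp(-p^{-0.005})\le4p_{m+1}$.

Finally, when $v_n<0.32p_{m+1}$, only atoms of index above $m$ can be active after guess $0$. So (F) applies with $q=p_{m+1}$ and $b=p^{1.2}$, and $v_{t_{m+1}}\ge p_{m+1}/4$. This proves (9). ∎

## E Proof of Proposition 2

Take $G$ from Lemma 2(b) with $C=36$. Put $g=G(1)\le1/200$, $r=\frac14-10g$ and $b=\frac12-\int_0^1z\,dG$. We list likelihoods in the order $(-1,0,1)$. There are three atoms,
$$s_+=(0,b,\tfrac34),\qquad s_-=(\tfrac34,b,0),\qquad s_0=(r,0,r),$$
and two families of rare signals, $(1,z,9)$ and $(9,z,1)$, with respect to $dG$ on $(0,1]$. An agent with posterior weights $w$ guesses $\pm1$ exactly when $w_{\pm1}>w_0+3w_{\mp1}$.

**All guesses are public.** The first agent guesses $0$ only after $s_0$. After $a_1=1$, the weights are proportional to $(g,\frac12,\frac34+9g)$, so that $w_0/w_1\le2/3$ and $w_{-1}/w_1\le1/150$. Under these bounds, the only active signal is $s_-$. A further guess $1$ multiplies the weights by $(\frac14,1-b,1)$, and preserves the bounds. The case $a_1=-1$ is symmetric.

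The two constant histories on $\pm1$ thus contribute $O(0.51^n)$ to $L_n$. Every other history reveals an atom, and so excludes a state. The next signal then identifies each remaining state, when it is the true one, with probability at least $1/5$. After such a history, $\Gamma_a(w)\ge\ell(a,w)/5$. By (3),
$$L_{n+1}\le\tfrac45L_n+O(0.51^n),$$
and $L_n=O((4/5)^n)$.

**Only the last guess is observed.** We have $\Gamma_a(w)>0$ whenever $\ell(a,w)>0$. For $a=\pm1$ this is due to $s_\mp$, and for $a=0$ it is due to rare signals with small $z$. By (3), $\Gamma_a(m_n^a)\to0$. By continuity and compactness, $L_n\to0$.

By symmetry, $m_n^0$ puts the same weight $y_n$ on $-1$ and on $1$. The signal $s_0$ then leads to $0$, so $y_n>0$. For large $n$, we have $m_n^0(0)\ge1/4$ and $y_n$ is small. After guess $0$, the atoms are then inactive, and active rare signals have $z\le36y_n$. Therefore
$$y_{n+1}\ge y_n\big(1-10\,G(36y_n)\big).$$
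By Lemma 2(b), $e_n\ge y_n\ge\rho_n$ for large $n$. ∎
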